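\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,tikz,enumerate}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\DeclareMathOperator{\SC}{\mathsf{SC}}
\DeclareMathOperator{\dist}{dist}

\title{Fisk's Paradox in Two-Way Networks:\\ Forbidden Minors for the Monotonicity of Equilibrium Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fisk observed in 1979 that, in a nonatomic routing game, more demand for one origin-destination (OD) pair may lower the equilibrium travel time of another. We determine the two-way networks, with any number of OD pairs, in which this cannot happen for any continuous nondecreasing costs. They are defined by two kinds of forbidden rooted minors: a triangle with three OD pairs, and a Wheatstone network with a second OD pair that differs from the usual one in both origin and destination. We describe their structure block by block and recognize them in polynomial time. The class goes far beyond series-parallel networks: it contains every planar network whose OD pairs are nested along a facial cycle. In every two-way network outside the class, there are costs for which additional demand reduces a travel time to zero and divides the social cost by an arbitrarily large factor.

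We prove an analogous characterization when the two directions of an edge share their load. For arbitrary directed networks the recognition problem is coNP-complete, even with two OD pairs.
\end{abstract}

\section{Introduction}

It is natural to expect that more traffic makes trips slower. A planner who evaluates a road network at peak demand, and takes the result as a bound for all smaller demands, relies on this expectation. For Wardrop equilibria it is only partly correct. \citet{Hall} proved that the travel time of an origin-destination (OD) pair is nondecreasing in its own demand. However, \citet{Fisk} found a triangle in which additional demand for one pair shortens the trips of another, and even reduces the total travel time. \citet{FP} reported effects of this kind in the road network of Winnipeg.

\citet{CDS} asked when equilibrium travel times and loads are monotone in the demands. They obtained sufficient conditions by selecting equilibria with monotone loads, which in turn makes the travel times monotone. Monotonicity of the loads is much more restrictive, though. With one OD pair it confines us to series-parallel networks, whereas the travel time is then monotone in every network. With several pairs, on the other hand, Fisk's triangle is series-parallel and its travel times are not monotone.

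This paper answers the question for travel times in networks of two-way streets. \citet{CDS} illustrate the failure of monotonicity with two graphs, Fisk's triangle and the Wheatstone network. We show that these two graphs, with suitable positions of the OD pairs, are the only obstructions.

\subsection{Our Results}

Call a network with given OD pairs \emph{cost-monotone} if, for all continuous nondecreasing costs, each equilibrium travel time is nondecreasing in each demand. In a \emph{two-way} network each edge can be traveled in both directions, and each direction has its own load and cost function. Our main result, Theorem~\ref{th:main}, states that for a two-way network the following are equivalent:
\begin{itemize}
\item it is cost-monotone;
\item it has no minor that is a triangle with three distinct OD pairs, or a Wheatstone network with a second pair that differs from the usual one in both origin and destination;
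\item each of its blocks is \emph{aligned} or is a \emph{ladder}.
\end{itemize}
A network is aligned if no two OD pairs cross a minimal cut in opposite directions. Ladders form an explicit family with exactly two OD pairs. These conditions can be tested in polynomial time. When they fail, the paradox can be made arbitrarily severe using at most three OD pairs.

Aligned networks can have arbitrarily many OD pairs and arbitrarily large treewidth. For instance, a street grid is aligned if the origins lie on its west side and their destinations lie in the same order on its east side. Such a grid may exhibit Braess's paradox and decreasing loads, but never Fisk's paradox. For a 4-connected two-way network with at least three OD pairs, Corollary~\ref{co:four} shows that there are only three ways to be cost-monotone: a common origin, a common destination, or a planar graph with the pairs nested along a face.

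The analytic tool is a sign criterion that holds for all nonatomic congestion games (Theorem~\ref{th:criterion}). It also shows that three versions of the paradox occur in exactly the same structures: a travel time falls when another demand grows; a travel time falls when all demands grow proportionally and the costs are affine; the social cost falls when a demand grows.

Finally we consider the other two standard network models. When opposite flows on an edge add up to a single load, there are exactly two forbidden minors (Theorem~\ref{th:shared}). For arbitrary directed networks, deciding cost-monotonicity is coNP-complete (Theorem~\ref{th:hard}).

\subsection{Related Work}

\citet{DN} gave formulas for the effect of demand changes on equilibrium costs. Their conditions depend on the cost functions and on the equilibrium at hand.

Conditions that depend only on the structure have mostly been sought for the paradox of \citet{Braess}. \citet{Mil06} showed that an undirected single-OD network avoids it exactly when it is series-parallel. \citet{CDH} treated several OD pairs, and \citet{CHJT} did the same for the informational version of the paradox. The two-way model that we use appears in work on the uniqueness of equilibria \citep{Mil05,MP}.

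For general congestion games, \citet{FGHPZ} proved that equilibrium costs are monotone in both the demands and the cost functions when the strategy sets are matroid bases. \citet{CDS} obtained monotone load selections for singleton and constrained series-parallel games. Recently \citet{CWY} characterized, by series-parallel conditions on associated matroids, the structures in which no reduction of \emph{costs or demands} can hurt a commodity. All these conditions are sufficient for cost-monotonicity. None is necessary, as the single-OD Wheatstone network already shows. To our knowledge, the networks that exclude the demand paradox by itself have not been characterized before.

Several of our tools are known. \citet{GP} and \citet{GV} related substitutes and complements in single-commodity flows to the orientation of cycles, and \citet{GGZ} extended this theory to monotropic programs. Theorem~\ref{th:criterion} belongs to this line of work. Its proof uses a classical determinantal averaging identity \citep[see][]{BT} and piecewise affine approximation, a scheme that \citet{CWY} apply to Braess's paradox. We also use the path-exchange argument behind the Monge property of planar distances, and the lattice argument of \citet{Topkis}. Our main contribution is the characterization of the networks.

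\subsection{Organization of the paper}

Section~\ref{sc:model} gives the model and the obstructions. Section~\ref{sc:criterion} proves the sign criterion. Section~\ref{sc:positive} shows that aligned networks and ladders are cost-monotone, and Section~\ref{sc:main} proves the characterization. Section~\ref{sc:beyond} treats shared loads and directed networks. Section~\ref{sc:summary} lists open problems, and Appendix~\ref{sc:appendix} contains the proof of Corollary~\ref{co:four}.

\section{Congestion Games, Networks, and Minors}\label{sc:model}

A \emph{congestion structure} consists of a finite set $\cR$ of resources, a finite set $\cH$ of commodities and, for each $h\in\cH$, a nonempty family $\cS^h$ of nonempty subsets of $\cR$, called strategies. For $w\in\R^{\cR}$ we write $w(s)=\sum_{r\in s}w_r$. A game is obtained by choosing demands $\mu\in\R_+^{\cH}$ and \emph{costs}, which are always continuous nondecreasing functions $c_r\colon\R_+\to\R_+$.

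A flow $f$ splits each $\mu^h$ into nonnegative amounts $f^h_s$, $s\in\cS^h$, and induces the loads $x_r=\sum_h\sum_{s\ni r}f^h_s$. Put $\tau_r=c_r(x_r)$ and $\lambda^h=\min_{s\in\cS^h}\tau(s)$. The flow is a \emph{Wardrop equilibrium} if $f^h_s>0$ implies $\tau(s)=\lambda^h$. We use the following facts, for which see \citet{BMW} and \citet[Proposition~1 and its proof]{CDS}.

\begin{proposition}\label{pr:basic}
The equilibria are the flows that minimize the potential $\sum_r\int_0^{x_r}c_r(t)\,dt$. The vectors $\tau(\mu)$ and $\lambda(\mu)$ are the same at all equilibria and are continuous in $\mu$. The minimum $V(\mu)$ of the potential is convex, with $\nabla V=\lambda$ at positive demands. In particular, $\lambda^h$ is nondecreasing in $\mu^h$.
\end{proposition}

The \emph{social cost} is $\SC(\mu)=\sum_h\mu^h\lambda^h(\mu)$. Inequalities between vectors are componentwise.

\begin{definition}
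A congestion structure is \emph{cost-monotone} if, for every choice of costs, $\mu\le\nu$ implies $\lambda(\mu)\le\lambda(\nu)$.
\end{definition}

A \emph{network} is a connected loopless undirected multigraph $G$, with vertex set $\cV$, together with a set of OD pairs $(o_h,d_h)$, $h\in\cH$, where $o_h\ne d_h$. We take the ordered pairs to be distinct, since commodities with the same pair can be merged. The vertices $o_h$ and $d_h$ are the \emph{terminals}. Until Section~\ref{sc:beyond} all networks are \emph{two-way}: an edge between $u$ and $v$ provides two resources, the arcs $uv$ and $vu$, and $\cS^h$ consists of all directed paths from $o_h$ to $d_h$. Paths are simple, and disjoint means vertex-disjoint.

A set of vertices is \emph{connected} if it induces a nonempty connected subgraph. In a connected graph, disjoint connected sets can always be enlarged to a partition of the vertices into connected sets, by adding one adjacent vertex at a time. We use this repeatedly.

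\begin{definition}
A network on a simple graph $G'$ is a \emph{minor} of a network on $G$ if there are disjoint connected \emph{branch sets} $X_v\subseteq\cV$, one for each vertex $v$ of $G'$, such that $X_u$ and $X_v$ are adjacent for each edge $uv$ of $G'$, and for each OD pair $(u,v)$ of $G'$ some OD pair of $G$ has its origin in $X_u$ and its destination in $X_v$.
\end{definition}

\begin{lemma}\label{le:minor}
Fix costs and finitely many demand vectors on a minor of a network. There are costs on the network for which the corresponding OD pairs have the same equilibrium costs as in the minor, when all other pairs have zero demand.
\end{lemma}

\begin{proof}
Give cost $0$ to the arcs inside the branch sets. For each edge of the minor, copy its costs to one edge between the corresponding branch sets. Give all other arcs a constant cost larger than all the equilibrium costs under consideration. An equilibrium of the minor lifts to a flow with the same path costs. Any other path either uses an expensive arc or projects to a walk in the minor, so it is not cheaper.
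\end{proof}

Large constant costs also show that a cost-monotone network remains cost-monotone when some arcs are deleted, provided each OD pair keeps a path.

\begin{definition}\label{de:obstruction}
A \emph{triangle obstruction} is a triangle with three distinct OD pairs. The \emph{Wheatstone graph} has vertices $a,u,v,b$ and edges $au,av,uv,ub,vb$. A \emph{Wheatstone obstruction} is this graph with two OD pairs, $(a,b)$ and $(o,d)$, where $o\ne a$ and $d\ne b$.
\end{definition}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[every node/.style={inner sep=2pt}]
\node (a) at (0,0) {$a$}; \node (b) at (2,0) {$b$}; \node (z) at (1,1.5) {$z$};
\draw (a)--(b) (a)--(z) (z)--(b);
\node (A) at (3,.75) {$a$}; \node (U) at (4.2,1.5) {$u$};
\node (V) at (4.2,0) {$v$}; \node (B) at (5.4,.75) {$b$};
\draw (A)--(U) (A)--(V) (U)--(V) (U)--(B) (V)--(B);
\node (p0) at (7,1.5) {$o_1$}; \node (p1) at (8.2,1.5) {$\circ$};
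\node (p2) at (9.4,1.5) {$\circ$}; \node (p3) at (10.6,1.5) {$d_2$};
\node (q0) at (7,0) {$d_1$}; \node (q1) at (8.8,0) {$\circ$}; \node (q2) at (10.6,0) {$o_2$};
\draw[very thick] (p0)--(p1) (p1)--(p2) (p2)--(p3) (q0)--(q1) (q1)--(q2);
\draw (p0)--(q0) (p1)--(q1) (p2)--(q1) (p3)--(q2);
\node (r0) at (12,1.5) {$o_1$}; \node (r1) at (13.8,1.5) {$d_2$};
\node (s0) at (12,0) {$d_1$}; \node (s1) at (13.8,0) {$o_2$};
\draw[very thick] (r0)--(r1) (s0)--(s1);
\draw (r0)--(s1) (r1)--(s0);
\end{tikzpicture}
\caption{From left to right: the triangle, the Wheatstone graph, a straight skeleton, and the twisted skeleton (Definition~\ref{de:ladder}). Rails are thick.}
\end{figure}

The next two examples adapt those of \citet{Fisk}, \citet[Figure~2]{FGHPZ}, and \citet{Braess} to all the obstructions. Fix $L>0$ and write $t_+=\max\{t,0\}$.

\begin{example}\label{ex:triangle}
In a triangle obstruction some vertex $z$ is the destination of one pair, the origin of another, and not an end of the third. Indeed, if the pairs lie on three different sides, they form a tournament, which has a vertex of in-degree one. Otherwise two pairs are reverses of each other, and the third misses one of their ends.

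Name the vertices so that pair 1 is $(a,b)$, pair 2 ends at $z$, and pair 3 starts at $z$. Let
\[
c_{az}(x)=(x-1)_+,\quad c_{zb}(x)=(x-L)_+,\quad c_{ab}=1,\quad c_{ba}=0,\quad c_{za}=c_{bz}=3.
\]
Route pair 2 through $az$ and pair 3 through $zb$, using the free arc $ba$ if needed. At $\mu=(1,0,L)$ we obtain an equilibrium by sending pair 1 through $z$, and $\lambda=(1,0,1)$. At $\nu=(1,2,L)$ we obtain one by sending pair 1 along $ab$, and $\lambda=(1,1,0)$. The social cost falls from $L+1$ to $3$.
\end{example}

\begin{example}\label{ex:wheatstone}
In a Wheatstone obstruction we may assume, exchanging $u$ and $v$ if necessary, that $o\in\{b,u\}$ and $d\in\{v,a\}$. Let
\begin{gather*}
c_{au}(x)=c_{vb}(x)=(x-1)_+,\qquad c_{uv}(x)=(x-L)_+,\\
c_{av}=c_{ub}=1,\qquad c_{bu}=c_{va}=0,\qquad c_{ua}=c_{vu}=c_{bv}=3.
\end{gather*}
Route the second pair along its segment of the path $b\,u\,v\,a$. Each of its other paths leaves $\{b,u\}$ through $uv$ or through an arc of cost $3$. At $\mu=(1,L)$ we obtain an equilibrium by sending the first pair along $a\,u\,v\,b$, and $\lambda=(1,1)$. At $\nu=(4,L)$ we obtain one by splitting it equally between $a\,u\,b$ and $a\,v\,b$, and $\lambda=(2,0)$. The social cost falls from $L+1$ to $8$.
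\end{example}

\section{A Sign Criterion for Congestion Games}\label{sc:criterion}

For a strictly positive $\tau\in\R^{\cR}$, let $\cS^h(\tau)$ be the set of strategies in $\cS^h$ that minimize $\tau(s)$. The perturbations of $\tau$ that preserve all ties form the space
\[
T(\tau)=\{w\in\R^{\cR}\colon w(s)\text{ is constant on }\cS^h(\tau)\text{ for each }h\in\cH\}.
\]
For $w\in T(\tau)$ we denote this constant by $w^h$. A nonzero $w\in T(\tau)$ is \emph{elementary} if every vector of $T(\tau)$ whose support is contained in that of $w$ is a multiple of $w$.

\begin{theorem}\label{th:criterion}
For a congestion structure the following are equivalent.
\begin{enumerate}[\upshape(a)]
\item It is cost-monotone.
\item For all affine costs and all $\mu$, the map $t\mapsto\lambda(t\mu)$ is nondecreasing on $\R_+$.
\item For all costs, $\SC$ is nondecreasing in each demand.
\item For every strictly positive $\tau$ and every elementary $w\in T(\tau)$, we have $w^hw^{h'}\ge0$ for all $h,h'\in\cH$.
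\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (a) implies (b) and (c).

\emph{If {\upshape(d)} fails, so do {\upshape(b)} and {\upshape(c)}.} Let $w\in T(\tau)$ be elementary, with support $N$ and $w^1>0>w^2$. Choose positive demands $\mu$ with $\sum_h\mu^hw^h<0$, and a flow $f$ that is positive exactly on the sets $\cS^h(\tau)$. Let $x$ be its load vector. For $M>0$ define
\[
c_r(t)=\bigl(\tau_r+M(t-x_r)\bigr)_+\quad(r\in N),\qquad c_r(t)=\tau_r\quad(r\notin N).
\]
Then $f$ is an equilibrium, and the costs are affine on $\R_+$ if $M$ is small.

Given $\delta\in\R^{\cH}$, put $\theta=\sum_h\delta^hw^h/\|w\|^2$. Consider the linear system
\[
\sum_s g^h_s=\delta^h\quad(h\in\cH),\qquad \sum_h\sum_{s\ni r}g^h_s=\theta w_r\quad(r\in N)
\]
in real unknowns $g^h_s$, $s\in\cS^h(\tau)$. A linear dependence among its left-hand sides is given by a vector $\tilde w\in T(\tau)$ supported in $N$, with coefficient $-\tilde w^h$ on equation $h$ and $\tilde w_r$ on equation $r$. Such a vector is a multiple of $w$. By the choice of $\theta$ the right-hand sides satisfy the same dependence, so there is a solution $g$.

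For small $\varepsilon$, the flow $f+\varepsilon g$ is feasible for $\mu+\varepsilon\delta$ and has resource costs $\tau+\varepsilon M\theta w$. The cheapest strategies are unchanged, so this flow is an equilibrium and
\[
\lambda^h(\mu+\varepsilon\delta)=\lambda^h(\mu)+\varepsilon M\theta w^h.
\]
For $\delta=\mu$ we have $\theta<0$, so $\lambda^1$ decreases and (b) fails. Taking $\delta$ to be the first unit vector gives
\[
\frac{\partial\SC}{\partial\mu^1}(\mu)=\lambda^1(\mu)+\frac{Mw^1}{\|w\|^2}\sum_h\mu^hw^h .
\]
Since $\lambda^1(\mu)$ does not depend on $M$, this is negative for large $M$, and (c) fails.

\emph{{\upshape(d)} implies {\upshape(a)}.} Suppose first that the costs are positive, strictly increasing, and piecewise affine with finitely many pieces. The equilibrium loads are then unique. Prescribe an affine piece for each resource and, for each commodity, a nonempty set of strategies that must be cheapest and carry all its flow. The equilibrium conditions become linear equations and inequalities in $(\mu,f,x,\tau,\lambda)$. Hence $\R_+^{\cH}$ is covered by finitely many closed polyhedra, on each of which $x$, $\tau$, and $\lambda$ are affine in $\mu$ and each load stays in one piece. The full-dimensional ones already cover $\R_+^{\cH}$. It suffices to show that the Jacobian of $\lambda$ is nonnegative on each of them.

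In such a polyhedron take an interior point $\mu$ near which the sets $\cS^h(\tau(\mu))$ are constant. This excludes only finitely many hyperplanes. Let $T=T(\tau(\mu))$, fix $h$, and denote derivatives with respect to $\mu^h$ by a dot. Then $\dot\tau\in T$ and $\dot\lambda^{h'}=\dot\tau^{h'}$. Also $\dot x_r=\gamma_r\dot\tau_r$, where $\gamma_r>0$ is the inverse slope of $c_r$. For each $w\in T$, the identity $\sum_rw_rx_r=\sum_{h'}\mu^{h'}w^{h'}$ holds near $\mu$, and therefore
\begin{equation}\label{eq:riesz}
\sum_r\gamma_rw_r\dot\tau_r=w^h .
\end{equation}
Let the $m$ columns of a matrix $W$ form a basis of $T$; here $m\ge1$ because $\tau\in T$. Define $\ell_h\in\R^m$ by $(W\xi)^h=\ell_h^\top\xi$, and let $K=W^\top\operatorname{diag}(\gamma)W$, which is positive definite. By \eqref{eq:riesz}, $\dot\tau=WK^{-1}\ell_h$.

For $J\subseteq\cR$ with $|J|=m-1$, let $W_J$ be the submatrix with rows $J$. Let $\xi_J\in\R^m$ have as its $i$-th entry $(-1)^i$ times the determinant of $W_J$ without column $i$. The Cauchy--Binet formula, applied to each cofactor of $K$, gives
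\[
(\det K)\,K^{-1}=\sum_J\Bigl(\prod_{r\in J}\gamma_r\Bigr)\xi_J\xi_J^\top .
\]
With $w_J=W\xi_J$ we obtain
\[
\frac{\partial\lambda^{h'}}{\partial\mu^h}=\ell_{h'}^\top K^{-1}\ell_h=\frac1{\det K}\sum_J\Bigl(\prod_{r\in J}\gamma_r\Bigr)w_J^hw_J^{h'} .
\]
If $\xi_J\ne0$, then $W_J$ has rank $m-1$ and $\xi_J$ spans its kernel. Thus $w_J$ spans the vectors of $T$ that vanish on $J$, and it is elementary. By (d) every term is nonnegative.

Arbitrary costs are uniform limits, on bounded intervals, of costs of the above kind. At a fixed demand, every limit point of the corresponding equilibria is an equilibrium for the limit costs. By uniqueness the vectors $\lambda$ converge, so the inequality $\lambda(\mu)\le\lambda(\nu)$ passes to the limit.
\end{proof}

\section{Monotonicity in Aligned Networks and Ladders}\label{sc:positive}

A \emph{bond} is a partition $(A,B)$ of $\cV$ into two connected sets. Bonds correspond to the minimal edge cuts.

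\begin{definition}
Two OD pairs $h,h'$ are \emph{opposed} if some bond $(A,B)$ has $o_h,d_{h'}\in A$ and $o_{h'},d_h\in B$. Equivalently, $G$ has an $o_h$--$d_{h'}$ path and an $o_{h'}$--$d_h$ path that are disjoint, where a path may be a single vertex. A network is \emph{aligned} if no two of its pairs are opposed.
\end{definition}

\begin{example}\label{ex:aligned}
A network with a common origin, or with a common destination, is aligned. Next suppose that $G$ is drawn in the plane, that a cycle bounding a face contains all the terminals, and that the clockwise paths from $o_h$ to $d_h$ along this cycle form a chain under inclusion. We then say that the pairs are \emph{nested along a face}. Any two such pairs share their origin, share their destination, or have their ends in the cyclic order $o_{h'},o_h,d_h,d_{h'}$. In the last case every $o_h$--$d_{h'}$ path meets every $o_{h'}$--$d_h$ path by planarity. Hence the network is aligned.
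\end{example}

\begin{theorem}\label{th:aligned}
Every aligned network is cost-monotone.
\end{theorem}

\begin{proof}
We verify Theorem~\ref{th:criterion}(d). Fix positive arc lengths $\tau$, and let $\dist$ be the directed distance.

\emph{Step 1: the identity minimizes $\sum_h\dist(o_h,d_{\sigma(h)})$ over all permutations $\sigma$ of $\cH$.} Choose a minimizer $\sigma$ with as many cycles as possible, and suppose it has a cycle $C$ of length at least two. For $h\in C$ let $P_h$ be a shortest path from $o_h$ to $d_{\sigma(h)}$. If two of these paths meet, exchanging their tails gives a minimizer in which $C$ is split into two cycles. So they are pairwise disjoint.

Enlarge them to a partition of $\cV$ into connected sets $X_h\supseteq P_h$, $h\in C$. Contracting these sets gives a connected graph. If $X_h$ is a leaf of a spanning tree of that graph, then $(X_h,\cV\setminus X_h)$ is a bond. The set $X_h$ contains $o_h$ and $d_{\sigma(h)}$, but neither $d_h\in X_{\sigma^{-1}(h)}$ nor $o_{\sigma(h)}\in X_{\sigma(h)}$. Thus $h$ and $\sigma(h)$ are opposed, a contradiction.

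\emph{Step 2: one potential serves all commodities.} By Step 1 and duality for the assignment problem, there are numbers $\alpha_h,\beta_h$ with $\beta_{h'}-\alpha_h\le\dist(o_h,d_{h'})$, and with equality when $h=h'$. Put
\[
\pi(v)=\min_h\bigl(\alpha_h+\dist(o_h,v)\bigr).
\]
Then $\pi(v)-\pi(u)\le\tau_{uv}$ for every arc $uv$, and $\pi(d_h)-\pi(o_h)\ge\beta_h-\alpha_h=\dist(o_h,d_h)$. Let $U$ be the set of arcs that lie on a shortest path of some OD pair. Summing along such a path shows that
\begin{equation}\label{eq:potential}
\tau_{uv}=\pi(v)-\pi(u)\qquad\text{for all }uv\in U.
\end{equation}
If $w\in T(\tau)$ and $\varepsilon>0$ is small, then $\tau+\varepsilon w$ is positive and gives every OD pair the same shortest paths. Applying \eqref{eq:potential} to it and subtracting, we find $\varphi\colon\cV\to\R$ with
\begin{equation}\label{eq:phi}
w_{uv}=\varphi(v)-\varphi(u)\qquad\text{for all }uv\in U.
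\end{equation}
Conversely, every $w$ that satisfies \eqref{eq:phi} lies in $T(\tau)$, and $w^h=\varphi(d_h)-\varphi(o_h)$.

\emph{Step 3: elementary vectors come from bonds.} Let $w$ be elementary, with $w^h\ne0$ for some $h$, and take $\varphi$ as in \eqref{eq:phi}. Regard $(\cV,U)$ as an undirected graph, and let $Y$ be a component on which $\varphi$ is not constant. Within this graph, let $A_0$ be a component of the set where $\varphi|_Y$ is maximal, let $B$ be a component of $Y\setminus A_0$, and put $A=Y\setminus B$. Both $A$ and $B$ are connected. Every arc of $U$ between them joins $A_0$ and $B$, so it belongs to the support of $w$.

The vector equal to $\mathbf 1_A(v)-\mathbf 1_A(u)$ on each $uv\in U$, and to zero elsewhere, is a nonzero element of $T(\tau)$ supported on these arcs. So $w$ is a multiple of it, and for some $\kappa$
\[
w^h=\kappa\bigl(\mathbf 1_A(d_h)-\mathbf 1_A(o_h)\bigr)\qquad\text{for all }h\in\cH.
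\]
The two ends of a pair lie in the same component of $(\cV,U)$. Hence values $w^h$ of opposite signs would give one pair from $A$ to $B$ and one from $B$ to $A$. Enlarging $A$ and $B$ to a bond of $G$ would show that these pairs are opposed.
\end{proof}

There is a second family of cost-monotone networks. To \emph{replace an edge $yz$ by a piece} means to delete the edge and add a connected graph that contains $y$ and $z$ and whose other vertices are new. The piece is \emph{series-parallel} if no edge of it is traversed in opposite directions by two of its paths from $y$ to $z$.

\begin{definition}\label{de:ladder}
A \emph{skeleton} is a network on a simple graph with exactly two OD pairs, consisting of two disjoint paths, the \emph{rails}
\[
P=p_0\dots p_k\ \text{ from $o_1$ to $d_2$},\qquad Q=q_0\dots q_l\ \text{ from $d_1$ to $o_2$}\qquad(k,l\ge0),
\]
and of edges $p_iq_j$, the \emph{rungs}. Every vertex must meet a rung, and one of the following must hold.
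\begin{itemize}
\item \emph{Straight case:} no two rungs cross, where $p_iq_j$ and $p_{i'}q_{j'}$ \emph{cross} if $i<i'$ and $j>j'$.
\item \emph{Twisted case:} $k=l=1$ and the rungs are $p_0q_1$ and $p_1q_0$.
\end{itemize}
A \emph{ladder} is obtained from a skeleton by replacing the rail edges by arbitrary pieces and the rungs by series-parallel pieces.
\end{definition}

\begin{theorem}\label{th:ladder}
Every ladder is cost-monotone.
\end{theorem}

\begin{proof}
In a skeleton, each path of pair 1 follows $P$ with increasing indices, takes one rung from $P$ to $Q$, and follows $Q$ with decreasing indices. This is immediate in the twisted case. In the straight case, let $p_iq_j$ be the first rung on the path. Its ends separate the vertices with larger indices from the rest, and $p_0,\dots,p_i$ have been visited, so the path must continue with $q_{j-1},\dots,q_0$. Symmetrically, each path of pair 2 follows $Q$ with decreasing indices, takes one rung from $Q$ to $P$, and follows $P$ with increasing indices. In particular, each rail edge is used in one direction only.

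\emph{Reduction to the skeleton.} For each skeleton arc $yz$ that is used by a strategy, consider the single-commodity game from $y$ to $z$ in its piece. These games use pairwise disjoint sets of arcs, because the rung pieces are series-parallel. Give the arc $yz$ the equilibrium cost of its game, as a function of the demand. This is a valid cost by Proposition~\ref{pr:basic}. The strategies of the ladder are those of the skeleton, with each arc replaced by any path through its piece. Take an equilibrium of the skeleton and distribute the load of each arc according to an equilibrium of its piece. This gives an equilibrium of the ladder with the same $\lambda$. So it suffices to treat skeletons.

\emph{The twisted skeleton.} Each commodity chooses one of the two rail arcs, together with a private arc that depends on this choice. The same structure arises in the directed network with arcs $o_1y,o_1z,o_2y,o_2z,yd,zd$ and pairs $(o_1,d),(o_2,d)$. That network is obtained by deleting arcs from a network with a common destination, so Theorem~\ref{th:aligned} applies.

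\emph{A straight skeleton.} List the rungs as $e_0,\dots,e_n$, with both indices nondecreasing. Let $\alpha_i$ be the flow of pair 1 on the rungs $e_i,\dots,e_n$, and let $-\beta_i$ be the flow of pair 2 on $e_0,\dots,e_{i-1}$. The feasible flows are described by
\[
\mu^1=\alpha_0\ge\dots\ge\alpha_{n+1}=0,\qquad 0=\beta_0\ge\dots\ge\beta_{n+1}=-\mu^2 .
\]
The two arcs of $e_i$ carry $\alpha_i-\alpha_{i+1}$ and $\beta_i-\beta_{i+1}$. The used rail arcs between $e_{i-1}$ and $e_i$ carry $\alpha_i-\beta_i$. The potential is thus a sum of convex functions of differences of two coordinates, and so it is submodular in $(\alpha,\beta)$.

Let $\mu\le\nu$, and take minimizers for these two demands. Their componentwise maximum is feasible for $(\nu^1,\mu^2)$ and their componentwise minimum for $(\mu^1,\nu^2)$. Submodularity gives
\[
V(\nu^1,\mu^2)+V(\mu^1,\nu^2)\le V(\mu)+V(\nu).
\]
By Proposition~\ref{pr:basic}, each $\lambda^h$ is nondecreasing in the other demand, as well as in its own.
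\end{proof}

\section{Characterization of Cost-Monotone Two-Way Networks}\label{sc:main}

A \emph{block} of a connected graph is a maximal connected subgraph with at least two vertices and no cut vertex. If the edges of a block $D$ are deleted, each remaining component contains exactly one vertex of $D$, which we call the \emph{gate} of the vertices in that component. An OD pair whose ends have distinct gates \emph{induces} the pair of these gates. We regard $D$ as a network with its set of induced pairs. Every minor of $D$ is a minor of the whole network: add to each branch set all the vertices whose gate it contains.

\begin{theorem}\label{th:main}
For a two-way network the following are equivalent.
\begin{enumerate}[\upshape(a)]
\item It is cost-monotone.
\item No triangle obstruction and no Wheatstone obstruction is a minor of it.
\item Each of its blocks is aligned or is a ladder.
\end{enumerate}
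These conditions can be tested in polynomial time. If they fail, then for every $L>0$ there are costs and demands $\mu\le\nu$, supported on at most three pairs, for which one equilibrium cost falls from $1$ to $0$, while $\SC(\mu)=L+1$ and $\SC(\nu)\le8$.
\end{theorem}

The main step is the implication from (b) to (c), for which we need three lemmas.

\begin{lemma}\label{le:split}
Let $G$ have no cut vertex, let $(A,B)$ be a bond, and let $y,z\in A$ be distinct. Then $A$ can be partitioned into connected sets $Y\ni y$ and $Z\ni z$ such that $Y$, $Z$, and $B$ are pairwise adjacent.
\end{lemma}

\begin{proof}
Let $A'$ be the set of vertices of $A$ with a neighbor in $B$. A vertex meeting all paths from $\{y,z\}$ to $A'$ in $G[A]$ would separate $y$ or $z$ from $B$ in $G$. So by Menger's theorem $G[A]$ has two disjoint paths from $\{y,z\}$ to $A'$. Enlarge them to a partition of $A$ into two connected sets. These sets are adjacent because $A$ is connected.
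\end{proof}

\begin{lemma}\label{le:three}
A network without cut vertices that has at least three OD pairs and is not aligned has a triangle obstruction as a minor.
\end{lemma}

\begin{proof}
Let pairs 1 and 2 cross a bond in opposite directions, and consider a third pair. If its ends are on the same side, split that side by Lemma~\ref{le:split} so as to separate them. Otherwise it crosses the bond in the same direction as, say, pair 1. These two pairs have different origins or different destinations, and we split one side so as to separate those two vertices. In both cases the three pairs become distinct OD pairs of the resulting triangle.
\end{proof}

\begin{lemma}\label{le:two}
Suppose that a network without cut vertices has exactly two OD pairs, that they are opposed, and that no Wheatstone obstruction is a minor of it. Then it is a ladder.
\end{lemma}

\begin{proof}
Apply the following reductions for as long as possible.
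\begin{itemize}
\item Replace parallel edges by a single edge.
\item If a connected set $X$ without terminals has exactly two neighbors $y,z$ outside $X$, delete $X$ and add an edge $yz$.
\end{itemize}
A path that passes through such a set $X$ can be shortened using $yz$. So the reductions create no cut vertex, and the pairs remain opposed. Up to parallel edges, the second reduction contracts $X$ into $y$, so it creates no new minors. Let $G_0$ be the final graph. It is simple, each of its nonterminal vertices has at least three neighbors, and $G$ is obtained from it by replacing edges by pieces. Call a bond $(A,B)$ of $G_0$ \emph{opposing} if $o_1,d_2\in A$ and $o_2,d_1\in B$.

\emph{Step 1: both sides of every opposing bond induce trees.} By symmetry it suffices to consider $A$. Suppose that $G_0[A]$ contains a cycle, so that it has a block $D$ with at least three vertices. For $v\in D$ let $A_v$ be the connected set of vertices of $A$ with gate $v$. Let $Z$ be the set of $v\in D$ for which $A_v$ is adjacent to $B$. Then $|Z|\ge2$, since a single element of $Z$ would be a cut vertex of $G_0$.

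Let $g$ be the gate of $o_1$ or of $d_2$, and suppose that $Z$ contains two vertices $u,v$ different from $g$. Apply Lemma~\ref{le:split} in $D$ to the bond $(D\setminus\{g\},\{g\})$ and the vertices $u,v$, and then expand each vertex $y\in D$ to $A_y$. This partitions $A$ into three pairwise adjacent connected sets. One is $A_g$, and the other two are adjacent to $B$. Together with $B$ they are the branch sets of a Wheatstone graph whose ends $a,b$ are represented by $A_g$ and $B$.

If $g$ is the gate of $o_1$, take $X_a=A_g$ and $X_b=B$. Pair 1 becomes $(a,b)$, and pair 2 starts at $b$ and ends elsewhere. If $g$ is the gate of $d_2$, take $X_a=B$ and $X_b=A_g$. Pair 2 becomes $(a,b)$, and pair 1 ends at $a$ and starts elsewhere. Both are Wheatstone obstructions.

Therefore $|Z|=2$, and $Z$ contains the gates of $o_1$ and $d_2$. The union of the sets $A_v$ with $v\in D\setminus Z$ is then nonempty, contains no terminal, and has all its outside neighbors in $Z$. As $G_0$ has no cut vertex, each component of this union has exactly two neighbors. The second reduction applies, a contradiction.

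\emph{Step 2: the two sides are the rails.} Fix an opposing bond $(A,B)$. A leaf of the tree $G_0[A]$ other than $o_1$ and $d_2$ would have at least two neighbors in $B$. Moving it to $B$ would give an opposing bond that contradicts Step 1. So $G_0[A]$ is a path $P=p_0\dots p_k$ from $o_1$ to $d_2$. Likewise $G_0[B]$ is a path $Q=q_0\dots q_l$ from $d_1$ to $o_2$. Call the remaining edges rungs. An inner vertex of $P$ or $Q$ meets a rung because it has at least three neighbors. An end meets a rung because $G_0$ is connected and has no cut vertex.

\emph{Step 3: $G_0$ is a skeleton.} Suppose that two rungs cross. Choose $p_iq_j$ and $p_{i'}q_{j'}$ with $i<i'$, $j>j'$, and $(i'-i)+(j-j')$ maximal. Let $p_mq_n$ be any rung. If $m>i$ and $n>j'$, then
\begin{align*}
X_a&=\{p_0,\dots,p_i\},& X_u&=\{p_{i+1},\dots,p_k\},\\
X_b&=\{q_0,\dots,q_{j'}\},& X_v&=\{q_{j'+1},\dots,q_l\}
\end{align*}
are the branch sets of a Wheatstone obstruction with pairs $(a,b)$ and $(v,u)$. If $m<i'$ and $n<j$, the same holds, with the two pairs exchanged, for
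\begin{align*}
X_a&=\{q_j,\dots,q_l\},& X_u&=\{q_0,\dots,q_{j-1}\},\\
X_b&=\{p_{i'},\dots,p_k\},& X_v&=\{p_0,\dots,p_{i'-1}\}.
\end{align*}
Hence either $m\le i$ and $n\ge j$, or $m\ge i'$ and $n\le j'$. By maximality, $p_mq_n$ is one of the two chosen rungs. Since every vertex meets a rung, $G_0$ is the twisted skeleton.

\emph{Step 4: the rung pieces are series-parallel.} A piece with ends $y,z$ that is not series-parallel has the Wheatstone graph as a minor, with $y\in X_a$ and $z\in X_b$; see \citet{Duffin} and \citet[Proposition~1]{Mil06}. Suppose that this happens for a rung $yz$ with $y\in P$. Add $P$ and its pieces to $X_a$, and add $Q$ and its pieces to $X_b$. We obtain the Wheatstone obstruction with pairs $(a,b)$ and $(b,a)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Lemma~\ref{le:minor} and Examples~\ref{ex:triangle} and~\ref{ex:wheatstone} show that (a) implies (b), and they give the last assertion. Lemmas~\ref{le:three} and~\ref{le:two}, applied to each block that is not aligned, show that (b) implies (c).

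Assume (c). The paths of pair $h$ are the concatenations of arbitrary paths for the pairs that it induces in the blocks. Give each induced pair the total demand of the pairs that induce it. Equilibria of the blocks then combine to an equilibrium of the network, and $\lambda^h$ is the sum of the equilibrium costs of the pairs induced by $h$. Each summand is nondecreasing in $\mu$ by Theorems~\ref{th:aligned} and~\ref{th:ladder}. This proves (a).

It remains to test (c). Whether two pairs are opposed is an instance of the undirected two disjoint paths problem, which can be solved in polynomial time \citep{Seymour,Shiloach,Thomassen}. Accept each aligned block, and reject if some other block has at least three pairs. For a block with two opposed pairs, perform the reductions in Lemma~\ref{le:two}, finding each set $X$ by trying all $y,z$. Find an opposing bond of $G_0$, and check whether its sides are the rails of a skeleton with series-parallel rung pieces. The condition on the pieces takes two disjoint paths computations per edge. If the check succeeds, the block is a ladder. If it fails, the proof of Lemma~\ref{le:two} shows that the block has an obstruction as a minor.
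\end{proof}

In highly connected graphs, Example~\ref{ex:aligned} exhausts the possibilities. The proof is in Appendix~\ref{sc:appendix}.

\begin{corollary}\label{co:four}
A two-way network on a simple 4-connected graph with at least three OD pairs is cost-monotone if and only if all pairs have the same origin, or all have the same destination, or the graph is planar and the pairs are nested along a face.
\end{corollary}

\section{Beyond Two-Way Networks}\label{sc:beyond}

We first consider \emph{shared loads}: each undirected edge is a single resource, loaded by the flow in both directions. OD pairs are now unordered, and minors and induced pairs are defined accordingly. A \emph{square} is a network with exactly two OD pairs, obtained from a 4-cycle whose diagonals are these pairs by replacing the edges by arbitrary pieces.

\begin{theorem}\label{th:shared}
For a network with shared loads the following are equivalent, and they can be tested in polynomial time.
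\begin{enumerate}[\upshape(a)]
\item It is cost-monotone.
\item Neither the triangle with its three sides as OD pairs, nor the Wheatstone graph with the pairs $\{a,b\}$ and $\{u,v\}$, is a minor of it.
\item Each block is a square, or its pairs can be oriented so that it is aligned.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{{\upshape(a)} implies {\upshape(b)}.} Use as edge costs the functions $c_{az},c_{zb},c_{ab}$ of Example~\ref{ex:triangle}, or the functions $c_{au},c_{av},c_{uv},c_{ub},c_{vb}$ of Example~\ref{ex:wheatstone}. The flows described there remain equilibria, and Lemma~\ref{le:minor} holds with the same proof.

\emph{{\upshape(c)} implies {\upshape(a)}.} As before, it suffices to treat one block. For an aligned orientation, give both arcs of an edge the same length. By \eqref{eq:potential}, $U$ contains at most one arc of each edge. Identifying the arcs of $U$ with their edges, the proof of Theorem~\ref{th:aligned} applies unchanged.

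In a square, each piece acts as one edge whose cost is the equilibrium cost of its single-commodity game. So we check Theorem~\ref{th:criterion}(d) on the 4-cycle, where the two paths of each pair partition the edges. If both pairs have two shortest paths, then $w^1=w^2=\frac12\sum_rw_r$. If only pair $h$ does, an elementary vector has two nonzero entries. Either they lie on the same path of $h$, and then $w^h=0$, or they are equal. If neither pair does, an elementary vector has one nonzero entry. In all cases $w^1w^2\ge0$.

\emph{{\upshape(b)} implies {\upshape(c)}.} We may assume that $G$ has no cut vertex. Say that two pairs \emph{interlace} if they are opposed under both relative orientations.

\emph{Case 1: no two pairs interlace.} Some bond separates the ends of any two given pairs simultaneously. To see this, enlarge two disjoint paths between the pairs, which exist by Menger's theorem. The same holds for any three pairs. Indeed, if the third pair lies on one side of such a bond, split that side by Lemma~\ref{le:split} to separate its ends. Since the triangle is excluded, one of the two new parts contains an end of each of the three pairs, and this part defines the required bond.

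Fix an orientation of one pair, and orient every other pair so that it is not opposed to the first. For any two pairs $h,h'$, take a bond that separates them and the first pair. They cross it in the same direction, so they would be opposed if one were reversed. As they do not interlace, they are not opposed. The orientation is aligned.

\emph{Case 2: two pairs $\{a,b\}$ and $\{u,v\}$ interlace.} The four vertices are distinct, since pairs with a common origin are not opposed. There are disjoint $a$--$u$ and $b$--$v$ paths, and also disjoint $a$--$v$ and $b$--$u$ paths.

We first find a 4-cycle minor. Give the edges positive conductances, and let $\varphi$ be harmonic outside $\{a,b\}$, with $\varphi(a)=1$ and $\varphi(b)=0$. Very large conductances on the first two paths give $\varphi(u)>\varphi(v)$, and on the other two they give the reverse inequality. By continuity we can arrange that $\varphi(u)=\varphi(v)=\theta$. By the maximum principle and the absence of cut vertices, $0<\theta<1$, and the sets $X_a=\{\varphi>\theta\}$ and $X_b=\{\varphi<\theta\}$ are connected. A vertex of level $\theta$ that is adjacent to one of them is adjacent to both. As in Lemma~\ref{le:split}, Menger's theorem gives disjoint paths $X_u$ and $X_v$ of level $\theta$ from $u$ and $v$ to such vertices. So $X_a,X_u,X_b,X_v$ are the branch sets of a 4-cycle.

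Enlarge these sets to a partition of $\cV$. By (b), $X_u$ and $X_v$ are not adjacent. In $G-X_v$, contract $X_a$ and $X_b$ to two vertices. No single vertex other than $u$ meets all paths from $u$ to these two. A vertex of $X_u$ doing so would be a cut vertex of $G$, and a contracted vertex cannot do so because $X_u$ is connected and adjacent to the other one. Hence some path from $X_a$ to $X_b$ passes through $u$ and has its interior in $X_u$. The same holds for $v$. Absorbing the other vertices of these two paths into $X_a$ and $X_b$, we obtain a 4-cycle minor with $X_u=\{u\}$ and $X_v=\{v\}$.

An $a$--$b$ path avoiding $u$ and $v$ would now give the excluded Wheatstone minor, with the roles of the pairs exchanged. So $\{u,v\}$ separates $a$ from $b$. By symmetry, $\{a,b\}$ separates $u$ from $v$. Since $G$ has no cut vertex, each component of $G-\{a,b,u,v\}$ has exactly one neighbor in each pair, and $G$ is the cycle $a\,u\,b\,v$ with its edges replaced by pieces.

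It remains to exclude a third pair. Each piece has no cut vertex once its ends are joined by an edge. Its vertices can therefore be ordered from one end to the other so that every initial and every final segment is connected; this is an $st$-numbering \citep{LEC}. Use these orders to place the vertices of $G$ at distinct points of the circle $\R/4\mathbb Z$, with $a,u,b,v$ at $0,1,2,3$. Every interval that contains an integer is then a connected set.

Let a third pair have positions $y<z\le y+2$. It is not a diagonal, so some integer $k$ satisfies $k-1<y<k+1$ and $k<z<k+2$: take $k=\lceil y\rceil$ if $\lceil y\rceil<z$, and $k=\lfloor y\rfloor$ otherwise. Cut the circle into three intervals containing $\{k,y\}$, $\{k+1,z\}$, and $\{k+2,k+3\}$. They are pairwise adjacent, because the three cuts fall in different connected pieces. The three OD pairs occupy the three sides of this triangle, contrary to (b). So $G$ is a square.

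Finally, squares are recognized by deleting the four terminals. In a block any two pairs are separated by a common bond, so an aligned orientation is determined by the orientation of one pair. Thus (c) can be tested by disjoint paths computations.
\end{proof}

In a \emph{directed network} the resources are the arcs of an arbitrary digraph, and each OD pair may use all its directed paths, of which we assume there is at least one. Deleting arcs preserves cost-monotonicity, so Theorem~\ref{th:main} gives a sufficient condition in terms of the underlying graph. An efficiently testable characterization would imply $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{th:hard}
Deciding whether a directed network is cost-monotone is coNP-complete, even with two OD pairs.
\end{theorem}

\begin{proof}
Suppose that Theorem~\ref{th:criterion}(d) fails for $\tau$ and $w$. For each $h$, record which arcs are tight for the distances from $o_h$. Positivity and this pattern of tight and slack arcs form a system of linear equations and strict inequalities, of polynomial size, in the lengths and the distance labels. So we may take $\tau$ rational and of polynomial size without changing the shortest paths. The space $T(\tau)$ consists of the vectors that, for each $h$, are a difference of vertex potentials on the union of the shortest paths of $h$. Given $\tau$ and the support $N$ of $w$, Gaussian elimination verifies that the vectors of $T(\tau)$ supported in $N$ form a line, and that a generator violates (d). Hence the problem is in coNP.

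It is NP-complete to decide whether a digraph with distinct vertices $u,u',v',v$ has disjoint paths from $u$ to $u'$ and from $v'$ to $v$ \citep{FHW}. We may assume that no arc enters $u$ or leaves $v$. Add vertices $a,b,p,q$ and arcs
\[
au,\quad av,\quad ub,\quad vb,\quad u'p,\quad pq,\quad qv',
\]
and take the OD pairs $(a,b)$ and $(p,q)$. The only path of the second pair is the arc $pq$. An $a$--$b$ path through $pq$ must begin with $au$ and end with $vb$, so it exists exactly when the two disjoint paths do.

If they do not exist, the two commodities use disjoint resources, and the network is cost-monotone by Proposition~\ref{pr:basic}. If they exist, give cost $0$ to their arcs and to $u'p$ and $qv'$. Give $au,av,ub,vb$ the costs of Example~\ref{ex:wheatstone}, give $pq$ the cost $(x-L)_+$, and give all other arcs cost $3$. The two equilibria of that example show that the network is not cost-monotone.
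\end{proof}

\section{Summary and open problems}\label{sc:summary}

We characterized the networks in which no increase of the demands can lower an equilibrium travel time, both for two-way streets and for shared loads. In each model the paradox always comes from a triangle or a Wheatstone minor. Apart from explicit exceptions with two OD pairs, a block avoids it precisely when its pairs can be aligned, where reorienting a pair is allowed only with shared loads. In that case a single vertex potential describes the shortest paths of all commodities.

Two questions remain open. First, the proof of Theorem~\ref{th:hard} relies on directed cycles, and we do not know the complexity of recognizing cost-monotone acyclic networks. Second, one may fix two commodities $h,h'$ in a network that is not cost-monotone and ask whether $\lambda^{h'}$ can decrease with $\mu^h$. The other commodities can transmit the effect from one block to another, so this question does not reduce directly to single blocks.

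\appendix
\section{Supplementary proofs}\label{sc:appendix}

We use the following form of the two paths theorem \citep{Jung,Seymour,Thomassen}. If $y_1,y_2,y_3,y_4$ are distinct vertices of a 4-connected graph that has no disjoint $y_1$--$y_3$ and $y_2$--$y_4$ paths, then the graph is planar and the four vertices lie on one face. We also recall that a simple 3-connected planar graph has a unique embedding in the sphere, that its faces are bounded by cycles, and that two distinct faces with two common vertices meet in exactly one edge.

\begin{proof}[Proof of Corollary~\ref{co:four}]
By Theorem~\ref{th:main}, the network is cost-monotone if and only if it is aligned. Example~\ref{ex:aligned} gives sufficiency.

Conversely, let the network be aligned. Call two pairs \emph{independent} if they have different origins and different destinations. Independent pairs $h,h'$ have four distinct ends: if $d_h=o_{h'}$, this vertex and an $o_h$--$d_{h'}$ path avoiding it would make them opposed. By the two paths theorem, the graph is then planar and these four ends lie on one face.

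If there is neither a common origin nor a common destination, some two pairs, say 1 and 2, are independent. Let $F$ be a face containing their ends. We show that $F$ contains the ends of every other pair $h$.
\begin{itemize}
\item If $h$ is independent of neither, it is $(o_1,d_2)$ or $(o_2,d_1)$.
\item If $h$ is independent of exactly one of them, it lies with that pair on a face. This face shares three vertices with $F$, so it equals $F$.
\item If $h$ is independent of both, it lies with pair $i$ on a face $F_i$, for $i=1,2$. Suppose that neither is $F$. Then $F_1\ne F_2$, since otherwise this face would share four vertices with $F$. So $F,F_1,F_2$ pairwise share an edge. These three edges form a cycle of the dual graph, and hence an edge cut, contrary to 4-connectivity.
\end{itemize}
Finally, suppose that the clockwise paths of two pairs along $F$ are not nested. Each then has an edge that the other lacks. Deleting these two edges from the cycle leaves two disjoint paths, and the two pairs go between these paths in opposite directions. They are therefore opposed, a contradiction.
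\end{proof}

\end{document}
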